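# Convex Extensions of Contracting Implicit Recurrent Neural Networks: Sharp Limits on the Certified Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracting implicit recurrent neural networks (ci-RNNs) write each weight matrix as $WE^{-1}$, which turns the networks with a diagonal contraction metric into a convex set. We determine how much more a convex set of pairs $(E,W)$ can hold if it contains the ci-RNNs and its members are stable for all biases. No form of stability certificate is assumed. For activation slopes in $[-1,1]$, the weights can exceed the diagonal limit by a factor of at most $\pi/2$ per layer. For slopes in $[0,1]$ the factor is $\pi$. We construct a convex set that attains these values as the width grows. For slopes in $[-1,1]$ and width at least three, the bound also holds for sets that only contain a continuous reparametrization of the ci-RNNs. Finally, we give networks of width eight that contract for every weight scale $\gamma<1$, while convex sets containing the ci-RNNs reach exactly the threshold $\gamma=2\sqrt2-2$. Every such set therefore omits networks whose Lipschitz constant is exponentially small in the depth.

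**Keywords:** Contraction, Recurrent Neural Network, Convex Parametrization, Implicit Model, Diagonal Stability

## Notation

The set of positive definite diagonal matrices is $\mathbb D_+$, and $\rho$ is the spectral radius. For a vector, $|x|$ is the entrywise absolute value. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the $L^2$ norm of a scalar random variable. Gaussian variables have mean zero. Layer indices are taken modulo the depth $L$.

## 1. Introduction

A convenient way to learn a stable recurrent neural network (RNN) is to optimize over a convex set that contains only stable models, since projections and barrier functions are then available. Miller and Hardt (2019) used the unit ball of the spectral norm. Revay and Manchester (2019) obtained a larger set, the ci-RNNs, by making the weights and a diagonal contraction metric jointly convex in an implicit model.

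Many contracting networks are not ci-RNNs. One explanation is that diagonal metrics are too crude, in which case a better certificate should give a convex set with little or no loss. Another is that convexity in the implicit weights has a cost of its own. In this paper we measure that cost.

### 1.1 Contraction Analysis

We consider networks with $L$ layers of width $n$. The state $z^0$ is mapped to the next state $z^L$ by
$$z^{\ell+1}=\phi(A_\ell z^\ell+B_\ell u+b_\ell),\qquad \ell=0,\dots,L-1. \tag{1}$$
The activation acts entrywise and has slopes in $[\alpha,\beta]\subseteq[-1,1]$. We put $r=(\beta-\alpha)/2>0$. Revay and Manchester allow all slopes in $[-1,1]$, so $r=1$. ReLU and tanh have slopes in $[0,1]$, so $r=1/2$.

Let $\mathcal D$ be the set of diagonal matrices with entries in $[\alpha,\beta]$. At each time step, the difference of two trajectories with the same input is multiplied by a matrix
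$$D_0A_{L-1}\cdots D_2A_1D_1A_0,\qquad D_\ell\in\mathcal D. \tag{2}$$
Contraction analysis (Lohmiller and Slotine, 1998) looks for a metric in which this difference shrinks. With a diagonal metric in each layer, the best factor that can be proved is
$$\nu(A)=\inf_{P_0,\dots,P_{L-1}\in\mathbb D_+}\ \prod_{\ell}\big\|P_{\ell+1}^{-1/2}A_\ell P_\ell^{1/2}\big\|. \tag{3}$$
We call the supremum of $\nu$ over a model set its *gain*. The ci-RNNs have gain one. In a set of gain $g^L$, every network becomes a ci-RNN when each layer is divided by any number larger than $g$.

**Example 1.** Index eight neurons by $(j,g)$, with $j\in\{1,2\}$ and $g\in\{\pm1\}^2$. Define $R:\mathbb R^8\to\mathbb R^2$ and $G:\mathbb R^2\to\mathbb R^8$ by
$$(Rz)_j=\sum_g z_{j,g},\qquad (Gs)_{j,g}=\frac{g^\top s}{4r}.$$
For $n>8$, pad both matrices with zeros. For $\gamma>0$, let $A^\gamma$ be the network with $A_\ell=\gamma GR$ in every layer.

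Since $RG=0$, subtracting $\frac{\alpha+\beta}2I$ from $D$ does not change $RDG$. Since also $\sum_g|g^\top s|=4\|s\|_\infty$, we obtain
$$\|RDGs\|_\infty\le\|s\|_\infty\qquad\text{for all }D\in\mathcal D. \tag{4}$$
For $\gamma<1$ the network therefore contracts in the norm $\|Rz\|_\infty+\epsilon\|z\|$, with $\epsilon$ small. We also have $\|Rz\|_\infty\le2\|z\|$ and $\|Gs\|\le\|s\|_\infty/r$. Hence the Euclidean Lipschitz constant of the state update is at most $2\gamma^L/r$.

### 1.2 Convex Parametrizations

Implicit models give convex stability conditions through the inequality $E^\top P^{-1}E\succeq E+E^\top-P$. It was used in robust control by de Oliveira et al. (1999) and in nonlinear identification by Tobenkin et al. (2017). After the ci-RNNs, Revay et al. (2020, 2021) introduced richer architectures with conditions that exploit monotone activations.

For (1) with $L=1$, the most recent conditions we know are those of Gokhale et al. (2026). For slopes in $[-1,1]$, they show that their condition reduces to diagonal stability, so its gain is one. For slopes in $[0,1]$, their condition implies
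$$\begin{pmatrix}P&-A^\top Q\\-QA&2Q-P\end{pmatrix}\succeq0,\qquad P\succ0,\quad Q\in\mathbb D_+.$$
Both diagonal blocks are at most $2Q$, so its gain is at most two.

The constant $\pi/2$ is familiar from the work of Grothendieck (1953) and Nesterov (1998), and from the matrix cube theorem (Ben-Tal and Nemirovski, 2002; Helton et al., 2019). Wang et al. (2022) applied inequalities of this kind to Lipschitz estimation. These results compare a given problem with its semidefinite relaxation. Our Gaussian test vectors and the spherical construction in Section 4.1 come from this literature. Our question differs in that it ranges over all convex model sets, including sets that are not defined by any metric.

### 1.3 Contributions

We prove that a convex set of stable implicit models containing the ci-RNNs has gain at most $(\pi/2r)^L$. We construct a convex set, based on non-quadratic metrics, that attains this value as $n\to\infty$. For one layer, this raises the gains $1$ and $2$ above to the optimal values $\pi/2$ and $\pi$. The same set is optimal for Example 1, where the threshold is $\gamma=2\sqrt2-2\approx0.828$ at every depth.

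For slopes in $[-1,1]$ and $n\ge3$, we also prove a rigidity theorem. It shows that assigning new parameters to the ci-RNNs by a continuous rule cannot increase the gain, nor the threshold when $L\ge2$.

The results concern the weights of (1), written as $WE^{-1}$ at fixed width and depth. They do not cover other architectures or general nonlinear parametrizations. We do not claim that the optimal set is computationally tractable.

## 2. Model Set

### 2.1 Implicit RNNs and Their Convex Extensions

An implicit model is a tuple $(E,W)=(E_\ell,W_\ell)_{\ell=0}^{L-1}$ of $n\times n$ matrices with every $E_\ell$ invertible. It *represents* the network with $A_\ell=W_\ell E_\ell^{-1}$. Input weights and biases are unconstrained, and we omit them. The set $\Theta_{ci}$ consists of the models for which some $P_\ell\in\mathbb D_+$ satisfy
$$\begin{pmatrix}E_\ell+E_\ell^\top-P_\ell&W_\ell^\top\\W_\ell&P_{\ell+1}\end{pmatrix}\succeq0\qquad\text{for all }\ell. \tag{5}$$
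This is the set of Revay and Manchester with rate $\lambda=1$. Other rates amount to rescaling one layer.

We call $(A,P)$ a *certified pair* if $P_\ell\in\mathbb D_+$ and $A_\ell P_\ell A_\ell^\top\preceq P_{\ell+1}$ for all $\ell$. Each solution of (5) gives a certified pair. Conversely, each certified pair solves (5) with $E_\ell=P_\ell$ and $W_\ell=A_\ell P_\ell$.

We require only a weak form of stability from competing sets. A network is *weakly stable* if (2) has spectral radius at most one whenever all diagonal entries of the $D_\ell$ lie in $\{\alpha,\beta\}$.

This is necessary for contraction at all biases, even for a single activation whose derivative has infimum $\alpha$ and supremum $\beta$. Indeed, the biases can place an equilibrium at any prescribed pre-activations. The Jacobian there must have spectral radius at most one, and this property passes to limits.

**Definition.** Let $\Theta$ be a convex set of implicit models that represents only weakly stable networks.

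* It is a *direct extension* if $\Theta\supseteq\Theta_{ci}$.
* For slopes in $[-1,1]$ and $n\ge3$, it is a *reparametrized extension* if there is a continuous map $\mathcal E$ on the certified pairs such that $\big(\mathcal E_\ell(A,P),\,A_\ell\mathcal E_\ell(A,P)\big)_\ell\in\Theta$.

Any continuous rule that converts solutions $(E,W,P)$ of (5) into members of $\Theta$ representing the same network supplies such a map. Constraints that are jointly convex in the model and a certificate are covered, because projection preserves convexity.

### 2.2 Implicit RNNs with Non-Quadratic Metrics

Let $\Theta_*$ be the set of models for which there are squared norms $U_0,\dots,U_{L-1}$ on $\mathbb R^n$ with
$$2x^\top E_\ell x-2y^\top DW_\ell x\ \ge\ U_\ell(x)-U_{\ell+1}(y) \tag{6}$$
for all $\ell$, all $x,y\in\mathbb R^n$ and all $D\in\mathcal D$. We write $U^*(z)=\max_x\{2z^\top x-U(x)\}$ for the squared dual norm. The definition combines the implicit form with conjugate Lyapunov functions, as studied by Goebel et al. (2006).

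**Theorem 1.** *The set $\Theta_*$ is a direct extension. Its members are non-expansive in the metric $U_0^*$.*

*Proof.* Condition (6) is linear in $(E,W,U)$, and a convex combination of squared norms is a squared norm. Taking $y=0$ shows that (6) forces $E_\ell$ to be invertible. Hence $\Theta_*$ is convex.

Evaluating (5) at $(x,-Dy)$ and using $DP_{\ell+1}D\preceq P_{\ell+1}$ gives (6) with $U_\ell(x)=x^\top P_\ell x$. Thus $\Theta_{ci}\subseteq\Theta_*$.

Optimizing over $y$ in (6) gives
$$U_{\ell+1}^*(DW_\ell x)\le2x^\top E_\ell x-U_\ell(x)\le U_\ell^*(E_\ell x).$$
So $U^*_{\ell+1}(DA_\ell z)\le U_\ell^*(z)$ for all $z$, and no matrix (2) increases $U_0^*$. ∎

**Lemma 2.** *Let $R:\mathbb R^n\to\mathbb R^k$ be onto and let $G:\mathbb R^k\to\mathbb R^n$. Suppose that a squared norm $V$ satisfies*
$$V(\xi)+V^*(RDG\xi)<2\|\xi\|^2\qquad\text{for all }\xi\ne0,\ D\in\mathcal D.$$
*Then $\Theta_*$ represents the network with $A_\ell=GR$ in every layer.*

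*Proof.* Write $x=R^\top\xi+\zeta$ with $\zeta\in\ker R$. For $K>0$, define a symmetric matrix $E$ and a squared norm $U$ by
$$x^\top Ex=\|\xi\|^2+K\|\zeta\|^2,\qquad U(x)=V(\xi)+K\|\zeta\|^2.$$
Then $REx=\xi$, so $W=GRE$ satisfies $Wx=G\xi$. Also $U^*(w)\le V^*(Rw)+\|w\|^2/K$. Therefore
$$2x^\top Ex-U(x)-U^*(DWx)\ge2\|\xi\|^2-V(\xi)-V^*(RDG\xi)-\|G\xi\|^2/K.$$
By compactness, the right side is nonnegative for large $K$. This is (6). ∎

## 3. Method

We show that convexity and weak stability force an inequality on every member of an extension. In all cases but one, the inequality is
$$x_\ell^\top E_\ell x_\ell\ge0,\qquad r^L\prod_\ell|x_{\ell+1}|^\top|W_\ell x_\ell|\ \le\ \prod_\ell x_\ell^\top E_\ell x_\ell \tag{7}$$
for all $x_0,\dots,x_{L-1}\in\mathbb R^n$. We will then evaluate it on suitable vectors.

### 3.1 Direct Extensions

**Proposition 3.** *Every member of a direct extension satisfies (7).*

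*Proof.* Let $(E,W)\in\Theta$, let $s>0$, and let the $J_\ell$ be skew-symmetric. The model $(I+J_\ell/s,0)_\ell$ lies in $\Theta_{ci}$. By convexity, $\Theta$ contains a positive multiple of $(\tilde E,W)$, where $\tilde E_\ell=E_\ell+sI+J_\ell$.

We may assume that every $x_\ell$ is nonzero. Put $e_\ell=x_\ell^\top(E_\ell+sI)x_\ell$. As $J_\ell$ varies, $\tilde E_\ell^\top x_\ell$ ranges over all vectors whose inner product with $x_\ell$ is $e_\ell$. Since $\tilde E_\ell$ is invertible, $e_\ell\neq0$. This holds for every $s>0$, so $x_\ell^\top E_\ell x_\ell\ge0$.

Let $c_\ell=x_{\ell+1}^\top D_{\ell+1}W_\ell x_\ell$, where $D_{\ell+1}$ has diagonal entries in $\{\alpha,\beta\}$. The largest and smallest values of $c_\ell$ differ by $2r|x_{\ell+1}|^\top|W_\ell x_\ell|$. We can thus choose $D_{\ell+1}$ so that
$$|c_\ell|\ge r|x_{\ell+1}|^\top|W_\ell x_\ell|.$$

If some $c_\ell$ vanishes, (7) holds. Otherwise choose $J_\ell$ so that
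$$\tilde E_\ell^\top x_\ell=(e_\ell/c_\ell)\,W_\ell^\top D_{\ell+1}x_{\ell+1}.$$
Then $x_{\ell+1}^\top D_{\ell+1}W_\ell\tilde E_\ell^{-1}=(c_\ell/e_\ell)x_\ell^\top$, so the matrix (2) of this model has the eigenvalue $\prod_\ell c_\ell/e_\ell$. Weak stability gives $\prod|c_\ell|\le\prod e_\ell$. Now let $s\to0$. ∎

### 3.2 Reparametrized Extensions

Fix a reparametrized extension $\Theta$. It need not contain any of the skew-symmetric directions used above, so we recover the inequality from its boundary.

We stack the layers into vectors of length $nL$, indexed by neurons $p=(\ell,i)$. The matrices $E$, $P$ and $D$ become block diagonal, while $(Az)_{\ell+1}=A_\ell z_\ell$ and $W=AE$. A pair is certified if $APA^\top\preceq P$. Weak stability says that $\rho(DA)\le1$ for every diagonal sign matrix $D$.

A *test* is a pair $\omega=(v,y)$ with $|v|=|y|$ and every block $v_\ell$ nonzero. A certified pair is *tight* at $\omega$ if $A^\top y=v$. Define the closed cone
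$$N(\omega)=\{x:\ (v^\top E-y^\top W)x\ge0\ \text{ for all }(E,W)\in\Theta\}.$$

**Lemma 4.** *For every test, $N(\omega)$ is a single ray. It is generated by $\mathcal E(A,P)^{-1}Pv$, for any certified pair that is tight at $\omega$. A generator can be chosen continuously in $\omega$.*

*Proof.* Let $(A,P)$ be tight, and write $y=Dv$ with a sign matrix $D$. We have
$$v_\ell^\top P_\ell v_\ell\le y_{\ell+1}^\top P_{\ell+1}y_{\ell+1}=v_{\ell+1}^\top P_{\ell+1}v_{\ell+1}.$$
Going around the cycle shows that these numbers have a common value $c>0$. Hence $(P-APA^\top)y=0$, that is, $APv=Py$. So $v$ and $Pv$ are left and right eigenvectors of $DA$ for the eigenvalue $1$.

Put $\bar A_\ell=P_{\ell+1}y_{\ell+1}v_\ell^\top/c$. The pair $(\bar A,P)$ is also certified and tight. With $P_\ell=I/\|v_\ell\|^2$ and $c=1$, this formula gives a tight pair for every test, continuously in $\omega$. It remains to identify $N(\omega)$.

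*The ray lies in $N(\omega)$.* For $0<\epsilon<1$, let $A'=(1-\epsilon)A+\epsilon\bar A$, which is certified by $P$ and tight. The matrix $P^{-1/2}DA'P^{1/2}$ cyclically permutes the $L$ block components of $P^{1/2}v$. It preserves their orthogonal complement and has norm at most $1-\epsilon$ there. So its eigenvalue $1$ is algebraically simple.

Write $E'=\mathcal E(A',P)$, and move from $(E',A'E')$ towards any $(E,W)\in\Theta$. The network represented is $A'+t(W-A'E)E'^{-1}+O(t^2)$. The simple eigenvalue has derivative
$$-\frac{(v^\top E-y^\top W)E'^{-1}Pv}{v^\top Pv}$$
at $t=0$. Weak stability makes this nonpositive, so $E'^{-1}Pv\in N(\omega)$. Let $\epsilon\to0$.

*There is nothing else in $N(\omega)$.* Let $x\in N(\omega)$ and $\eta=\mathcal E(A,P)x$. Along a smooth curve of certified pairs starting at $(A,P)$, with $t\ge0$, continuity of $\mathcal E$ gives
$$0\le(v-A(t)^\top y)^\top\mathcal E(A(t),P(t))\,x=-t\,y^\top\dot A(0)\eta+o(t).$$
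First take $A(t)=Ae^{tJP^{-1}}$ with $P$ fixed and $J$ block diagonal and skew-symmetric. Using both $J$ and $-J$ gives $v^\top JP^{-1}\eta=0$. Hence $\eta_\ell=a_\ell P_\ell v_\ell$ for some scalars $a_\ell$.

Next take $A_\ell(t)=e^{s_\ell t}A_\ell$ with $\sum s_\ell\le0$. This is certified by $P_\ell(t)=e^{2t(s_0+\dots+s_{\ell-1})}P_\ell$, for $0\le\ell<L$. We obtain $\sum s_\ell a_\ell\le0$ for all such $s$, so the $a_\ell$ are equal and nonnegative. ∎

**Theorem 5 (Rigidity).** *Let $\Theta$ be a reparametrized extension. After multiplying $E$ and $W$ on the right by one fixed invertible block diagonal matrix, there are constants $\sigma_p>0$ such that*
$$\sum_p\min\big\{x_p(Ex-Wx)_p,\ \sigma_px_p(Ex+Wx)_p\big\}\ge0 \tag{8}$$
*for all $(E,W)\in\Theta$ and all $x$. If $L\ge2$, then we can take every $\sigma_p=1$, and (7) holds.*

*Proof.* Let $S$ be the network with $S_\ell=I$ in every layer. Right multiplication does not change the networks represented, so we may assume that $\mathcal E(S,I)=I$.

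A *thread* is a choice of one neuron in each layer. The $i$th *straight* thread uses neuron $i$ in every layer. Take a partition of the neurons into $n$ threads and a test $\omega$ without zero entries. Let $\omega^1,\dots,\omega^n$ be its restrictions to the threads, extended by zero.

Set $P_{pp}=v_p^{-2}$. Set $A_{qp}=v_p/y_q$ when $q$ follows $p$ on a thread, and let all other entries of $A$ vanish. This pair is certified, and it is tight at every nonzero combination $\sum c_i\omega^i$. By Lemma 4, the linearly independent vectors $x^i=\mathcal E(A,P)^{-1}Pv^i$ satisfy
$$\sum_ic_ix^i\ \text{ generates }\ N\Big(\sum_ic_i\omega^i\Big)\qquad\text{for all }c\ne0. \tag{9}$$

*Step 1: supports.* Let $\Lambda$ repeat one matrix of $\mathbb D_+$ in every layer. Both $(S,\Lambda)$ and $(S,I)$ are tight at $v=y=(\xi,\dots,\xi)$, for every $\xi\neq0$. By Lemma 4, each such $v$ is an eigenvector of the block diagonal matrix $\mathcal E(S,\Lambda)^{-1}\Lambda$, with a positive eigenvalue. So $\mathcal E(S,\Lambda)$ is a positive multiple of $\Lambda$.

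Use these members of $\Theta$ in the definition of $N$, and let $\Lambda$ concentrate on index $i$. For every test $\omega$ we obtain
$$\sum_\ell(v_{\ell,i}-y_{\ell+1,i})\,x_{\ell,i}\ge0\qquad\text{for }x\in N(\omega).$$
Suppose that $\omega$ vanishes on the $i$th straight thread. Change its entry at $(\ell,i)$ to $(\epsilon,d\epsilon)$, with $d=\pm1$, and let $\epsilon\to0$ from both sides. Continuity of the generator gives $x_{\ell,i}=dx_{\ell-1,i}$ for both signs $d$. So $N(\omega)$ also vanishes on that thread.

*Step 2: signs.* Apply (9) to the straight threads. By Step 1, $x^i$ is supported on thread $i$, so the matrix $\mathcal E(A,P)$ used there is diagonal. Its entries are positive, because the segment joining it to $\mathcal E(S,I)=I$ consists of invertible matrices. Thus, for a test without zero entries, $N(\omega)$ is generated by a vector
$$x_p=t_pv_p,\qquad t_p>0.$$
The $t_p$ depend on $\omega$ and are determined up to a common factor. Write $d_p=y_p/v_p\in\{\pm1\}$.

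*Step 3: if $p$ and $q$ lie on different straight threads $i$ and $j$, then $t_p/t_q$ depends on $\omega$ only through $d_p$ and $d_q$.*

Fix $\omega^j$ and a generator $x^j$ of $N(\omega^j)$. Let $\omega'$ be a test whose support is a union of disjoint threads avoiding thread $j$. By (9), there is a unique $\chi(\omega')\in N(\omega')$ with $\chi(\omega')+x^j\in N(\omega'+\omega^j)$. Also by (9), $\chi$ is additive over disjoint threads, and $\chi(c\omega')=c\chi(\omega')$ for $c\ne0$.

With this normalization, $x_p$ equals $f=\chi(\omega^i)_p$, which is a homogeneous function of $\omega^i$ alone. We claim that it depends only on the entry $\omega_p=(v_p,y_p)$. For $L=1$ there is nothing to prove.

For $L\ge2$, fix $\omega^k$ on a third straight thread. Exchange the neurons of threads $i$ and $k$ in the layer of $p$. This gives a second decomposition of $\omega^i+\omega^k$ into two threads. One contains $p$, and the other contains the rest of thread $i$. Additivity gives
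$$f=g(\omega_p)+h(\psi),$$
where $\psi$ collects the other entries of $\omega^i$.

By Step 2, $f$ has the sign of $v_p$. Fixing $\omega_p$ first with $v_p>0$ and then with $v_p<0$ shows that $h$ is bounded. Homogeneity of $f$ gives
$$h(c\psi)-h(c\psi')=c\,\big(h(\psi)-h(\psi')\big)\qquad\text{for all }c\ne0.$$
Hence $h$ is constant, which proves the claim.

By homogeneity, $t_p/t_q$ depends on the entries outside thread $j$ only through $d_p$. Exchanging the roles of $p$ and $q$ completes the step.

*Step 4: the weights.* Changing $d_p$ from $1$ to $-1$ multiplies $t_p/t_q$ by a factor that depends only on $p$, $q$ and $d_q$. If $p,q,q'$ lie on three different straight threads, this change leaves $t_q/t_{q'}$ fixed. So the factors for $q$ and $q'$ agree, whatever $d_q$ and $d_{q'}$ are. The factor is therefore a constant, which we call $1/\sigma_p$.

The pair $(S,I)$ is tight at the all-ones test, so all $t_p$ are equal there. For every test without zero entries, we may thus take $t_p=1$ when $d_p=1$, and $t_p=1/\sigma_p$ when $d_p=-1$.

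Given $x$ without zero entries and any signs $d$, put $v_p=x_p/t_p$ and $y_p=d_pv_p$. Then $x\in N(\omega)$, which says that
$$\sum_pt_p^{-1}x_p\big((Ex)_p-d_p(Wx)_p\big)\ge0.$$
Minimizing over $d$ gives (8), and continuity extends it to all $x$.

*Step 5: $L\ge2$.* Let $v$ have all entries $1$ except $v_p=-1$, and let $y=Sv$. The pair $(S,I)$ is tight at this test, so all $t_q$ are equal. Here $d_p=-1$, while $d_q=1$ on the other straight threads. Thus $\sigma_p=1$.

Now (8) reads $\sum e_\ell\ge\sum c_\ell$, where $e_\ell=x_\ell^\top E_\ell x_\ell$ and $c_\ell=|x_{\ell+1}|^\top|W_\ell x_\ell|$. Taking a single nonzero block gives $e_\ell\ge0$.

Suppose that $\prod c_\ell>\prod e_\ell$. Choose $e'_\ell>e_\ell$ with $\prod e'_\ell=\prod c_\ell$, and then $s_\ell>0$ with $s_{\ell+1}c_\ell=s_\ell e'_\ell$ around the cycle. Replacing $x_\ell$ by $s_\ell x_\ell$ in (8) gives $\sum s_\ell^2(e_\ell-e'_\ell)\ge0$, a contradiction. ∎

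### 3.3 Gaussian Test Vectors

The first lemma is the standard semidefinite alternative for diagonal stability.

**Lemma 6.** *Let $\gamma>0$. If $\nu(A)>\gamma^L$, there are nonzero matrices $Z_\ell\succeq0$ with*
$$(A_\ell Z_\ell A_\ell^\top)_{ii}\ge\gamma^2(Z_{\ell+1})_{ii}\qquad\text{for all }\ell,i. \tag{10}$$
*Conversely, such matrices imply $\nu(A)\ge\gamma^L$.*

*Proof.* If $\nu(A)>\gamma^L$, the convex cone of tuples $(\gamma^2Q_\ell-A_\ell^\top Q_{\ell+1}A_\ell)_\ell$ with $Q_\ell\in\mathbb D_+$ contains no positive definite tuple. Separation gives $Z_\ell\succeq0$, not all zero, with
$$\sum_\ell\operatorname{tr}Z_\ell(\gamma^2Q_\ell-A_\ell^\top Q_{\ell+1}A_\ell)\le0$$
for all such $Q$. This is (10). By (10), $Z_{\ell+1}\ne0$ implies $Z_\ell\ne0$, so all the $Z_\ell$ are nonzero.

Conversely, (10) gives
$$\gamma^2\operatorname{tr}(P_{\ell+1}^{-1}Z_{\ell+1})\le\|P_{\ell+1}^{-1/2}A_\ell P_\ell^{1/2}\|^2\operatorname{tr}(P_\ell^{-1}Z_\ell).$$
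Multiply these inequalities over $\ell$. ∎

For jointly Gaussian scalars $x,w$ with correlation $c$, a classical identity gives
$$\mathbb E|xw|=\tfrac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big)\|x\|\|w\|\ \ge\ \tfrac2\pi\|x\|\|w\|. \tag{11}$$
This will suffice for (7). The next lemma handles the unknown weights in (8) with the same constant.

**Lemma 7.** *Let $x,z,w$ be jointly Gaussian scalars with $\|w\|>\frac\pi2\|z\|$, and let $\sigma>0$. Then*
$$\mathbb E\min\{x(z-w),\ \sigma x(z+w)\}\le0.$$

*Proof.* Put $a=z-w$ and $b=\sigma(z+w)$. Their angle $\varphi$ in $L^2$ satisfies
$$\cos\varphi=\frac{\|z\|^2-\|w\|^2}{\|z-w\|\|z+w\|}\le\frac{\|z\|^2-\|w\|^2}{\|z\|^2+\|w\|^2}.$$
Hence $\varphi>\varphi_0:=2\arctan(\pi/2)$, which is an obtuse angle.

Suppose that the expectation is positive. The minimum is concave in $x$. By Jensen's inequality, the expectation stays positive when $x$ is replaced by its projection on the span of $a$ and $b$. We make this replacement and scale so that $\|x\|=1$.

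Both $\mathbb Exa$ and $\mathbb Exb$ are positive. So $a$ and $b$ span a plane and lie on opposite sides of $x$, at acute angles $\theta_1,\theta_2$ with $\theta_1+\theta_2=\varphi$. For a standard Gaussian $x'$ independent of $x$ and some $a_0,b_0>0$,
$$a=a_0(x-x'\tan\theta_1),\qquad b=b_0(x+x'\tan\theta_2).$$

Let $\psi\in[0,\pi)$ be the polar angle of $(x',x)$ modulo $\pi$, and let $h\in(0,\pi)$. Bound the minimum by $xa$ when $\psi<h$, and by $xb$ otherwise. Integration in polar coordinates gives
$$0<\frac{\sin^2h}{\pi}\Big[a_0\big(\mu(h)-\tan\theta_1\big)+b_0\big(\mu(\pi-h)-\tan\theta_2\big)\Big],\qquad \mu(h)=\frac{h-\sin h\cos h}{\sin^2h}.$$
The function $\mu$ takes every positive value, so we can choose $\mu(h)=\tan\theta_1$. Then $\tan\theta_2<\mu(\pi-h)$, and
$$\varphi<\varphi_1:=\arctan\mu(h)+\arctan\mu(\pi-h).$$

With $\delta=|h-\pi/2|$, the addition formula for the cotangent gives
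$$\cot\varphi_1-\cot\varphi_0=\frac{F(\delta)}{\pi\cos^2\delta},\qquad F(\delta)=\delta^2+\delta\sin2\delta-\frac{\pi^2}4\sin^2\delta.$$
Here $F(0)=F(\pi/2)=0$, and
$$F'(\delta)=\sin2\delta\,\big(2\delta\cot\delta+1-\pi^2/4\big).$$
Since $\delta\cot\delta$ decreases from $1$ to $0$ on $(0,\pi/2)$, this derivative changes sign once, from positive to negative. So $F\ge0$, and $\varphi_1\le\varphi_0$. This contradicts $\varphi>\varphi_0$. ∎

## 4. Results

### 4.1 The Largest Possible Gain

**Theorem 8.** *Every network represented by a direct or a reparametrized extension satisfies*
$$\nu(A)\le\Big(\frac{\pi}{2r}\Big)^L.$$
*For each $L$ and each slope interval, the gain of $\Theta_*$ tends to this value as $n\to\infty$.*

*Proof. Upper bound.* For a reparametrized extension, we use the coordinates of Theorem 5. Suppose that $(E,W)\in\Theta$ represents $A$, with $\nu(A)>\gamma^L$ and $\gamma>\gamma'>\pi/(2r)$.

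Take independent Gaussian vectors $z_\ell$ whose covariances are the matrices of Lemma 6. For small $s>0$, put
$$x_\ell=(E_\ell+sI)^{-1}z_\ell,\qquad w_{\ell+1}=W_\ell x_\ell.$$
As $s\to0$, $w_{\ell+1}\to A_\ell z_\ell$. By (10), we can fix $s>0$ so that
$$\|w_{\ell,i}\|\ge\gamma'\|z_{\ell,i}\|\qquad\text{for all }\ell,i.$$

First suppose that (7) holds. It remains true with $E_\ell+sI$ in place of $E_\ell$. Let
$$m_\ell=\sum_i\|x_{\ell,i}\|\|z_{\ell,i}\|\ \ge\ \mathbb E\,x_\ell^\top z_\ell>0.$$
The pairs $(x_\ell,w_{\ell+1})$ are independent for different $\ell$. Taking expectations in (7) and using (11),
$$\prod_\ell m_\ell\ \ge\ r^L\sum_{i_0,\dots,i_{L-1}}\prod_\ell\mathbb E|x_{\ell,i_\ell}w_{\ell+1,i_{\ell+1}}|\ \ge\ \Big(\frac{2r}\pi\Big)^L\prod_\ell\sum_i\|x_{\ell,i}\|\|w_{\ell,i}\|\ \ge\ \Big(\frac{2r\gamma'}\pi\Big)^L\prod_\ell m_\ell.$$
This contradicts the choice of $\gamma'$.

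By Proposition 3 and Theorem 5, the only remaining case is a reparametrized extension with $L=1$, where $r=1$. Replacing $E$ by $E+sI$ makes (8) strict for $x\ne0$, so its expectation is positive. Each term either has $z_i=w_i=0$, or has nonpositive expectation by Lemma 7. This is again a contradiction.

*Sharpness.* Fix $\epsilon\in(0,1)$. A uniformly distributed unit vector $g\in\mathbb R^k$ satisfies $k\,\mathbb Egg^\top=I$. For unit $\xi$, it also satisfies $\sqrt k\,\mathbb E|g^\top\xi|\to\sqrt{2/\pi}$ as $k\to\infty$. For large $k$, a large sample together with its negatives therefore gives unit vectors $g_1,\dots,g_m$ with $\sum g_i=0$ and
$$\Sigma:=\frac km\sum_ig_ig_i^\top\succeq(1-\epsilon)I,\qquad\frac{\sqrt k}m\sum_i|g_i^\top\xi|\le(1+\epsilon)\sqrt{2/\pi}\,\|\xi\|\quad\text{for all }\xi.$$

Index $m^2$ neurons by pairs $(i,j)$, and set
$$Rz=\frac k{m^2}\sum_{i,j}g_iz_{ij},\qquad(G\xi)_{ij}=g_j^\top\xi.$$
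Then $R$ is onto and $RG=0$. Centering the slopes as in Example 1, we find that for unit vectors $\eta,\xi$,
$$|\eta^\top RDG\xi|\le\frac{rk}{m^2}\sum_{i,j}|g_i^\top\eta||g_j^\top\xi|\le\frac{2r}\pi(1+\epsilon)^2.$$
Let $\gamma=\frac\pi{2r}(1+\epsilon)^{-3}$. By Lemma 2 with $V=\|\cdot\|^2$, the set $\Theta_*$ represents the network with layers $\gamma GR$.

Let $Z$ be the Gram matrix of the unit vectors $z_{ij}=g_i$. Applying $GR$ to this family gives the vectors $\Sigma g_j$, which have length at least $1-\epsilon$. Lemma 6 yields $\nu\ge(\gamma(1-\epsilon))^L$. Padding $R$ and $G$ with zeros gives the same bound for every $n\ge m^2$. ∎

### 4.2 Contracting Networks That Every Extension Omits

We return to the networks $A^\gamma$ of Example 1, which contract for all $\gamma<1$. Put $\gamma_*=2\sqrt2-2$.

**Theorem 9.** *Let $n\ge8$. If $\gamma<\gamma_*$, then $\Theta_*$ represents $A^\gamma$. If $\gamma>\gamma_*$, then no direct extension represents $A^\gamma$, and for $L\ge2$ no reparametrized extension does either.*

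*Proof.* Let $\gamma<\gamma_*$ and $V(\xi)=\gamma\|\xi\|_1^2/\sqrt2$. By (4),
$$V(\xi)+V^*(\gamma RDG\xi)\le\frac\gamma{\sqrt2}\big(\|\xi\|_1^2+2\|\xi\|_\infty^2\big)\le\gamma(1+\sqrt2)\|\xi\|^2.$$
The last step uses the largest eigenvalue $2+\sqrt2$ of $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$. Since $\gamma_*(1+\sqrt2)=2$, Lemma 2 applies.

For the converse, Proposition 3 and Theorem 5 let us assume that $W_\ell=\gamma GRE_\ell$ and that (7) holds. Put $M_\ell=RE_\ell R^\top\in\mathbb R^{2\times2}$.

We first check that $M_\ell\ne0$. Otherwise $h=R^\top(1,1)^\top$ satisfies $W_\ell h=0$ and $h^\top E_\ell h=0$. Since $E_\ell+E_\ell^\top\succeq0$, it also satisfies $(E_\ell+E_\ell^\top)h=0$. Choose every $x_m$ without zero entries and with $W_mx_m\ne0$, and replace $x_\ell$ by $x_\ell+th$. The right side of the product inequality in (7) is unchanged. The left side tends to infinity with $t$, which is impossible.

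Next we find $\xi_\ell\in\mathbb R^2$ with
$$M_\ell\xi_\ell\ne0,\qquad\xi_\ell^\top M_\ell\xi_\ell\le\gamma_*\|\xi_\ell\|_1\|M_\ell\xi_\ell\|_\infty. \tag{12}$$
Let $\bar\xi=(1,\sqrt2-1)^\top$, which satisfies $\|\bar\xi\|^2=\gamma_*\|\bar\xi\|_1$. Let $\xi=Q\bar\xi$, with $Q$ uniform among the eight signed permutation matrices. The average of $Q^\top M_\ell Q$ is $\tau I$, where $\tau=\frac12\operatorname{tr}M_\ell$. Hence
$$\mathbb E\,\xi^\top M_\ell\xi=\tau\|\bar\xi\|^2,\qquad\mathbb E\|M_\ell\xi\|_\infty\ge\mathbb E\,(Q^\top M_\ell Q\bar\xi)_1=\tau.$$
So the inequality in (12) holds on average. Choices with $M_\ell\xi=0$ contribute zero to both sides, and not every choice is of this kind. One of the remaining choices satisfies (12).

Now put $x_\ell=R^\top\xi_\ell$. Then
$$r|x_{\ell+1}|^\top|W_\ell x_\ell|=\gamma\|\xi_{\ell+1}\|_1\|M_\ell\xi_\ell\|_\infty,\qquad x_\ell^\top E_\ell x_\ell=\xi_\ell^\top M_\ell\xi_\ell.$$
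Substituting in (7) and using (12) gives $\gamma^L\le\gamma_*^L$. ∎

In particular, all the extensions in Theorem 9 omit $A^{0.83}$. The state update of this network has Euclidean Lipschitz constant at most $(2/r)\,0.83^L$, so the loss due to convexity is exponential in the depth at fixed width.

**Non-quadratic metrics are needed to reach $\gamma_*$.** Let $L=1$, and suppose that a constant quadratic metric is not increased by any $\gamma DGR$ with $D\in\mathcal D$. Minimizing it over $\{z:Rz=s\}$ gives a metric $s^\top Ms$ that is not increased by any $\gamma RDG$.

For $\varepsilon\in\{\pm1\}^2$ and $k\in\{1,2\}$, the slopes $\frac{\alpha+\beta}2+r\varepsilon_jg_k$ give $RDGs=s_k\varepsilon$. Thus $\gamma^2\varepsilon^\top M\varepsilon\le M_{kk}$. Averaging over $\varepsilon$ and $k$ gives $\gamma\le1/\sqrt2<\gamma_*$.

**Reparametrized extensions with one layer.** At large widths, these also omit contracting networks. We use the lower bound of Davie and Reeds on Grothendieck's constant (see Braverman et al., 2013). It provides a square matrix $H$ with $\|Hs\|_1\le\|s\|_\infty$ for all $s$, and unit vectors $\zeta_k$, such that the numbers $c_j=\|\sum_kH_{jk}\zeta_k\|$ have sum $\kappa>1.67$.

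Define $(Az)_{ij}=0.95\sum_{k,l}H_{jk}z_{kl}$. This network contracts in the norm $\max_i\sum_j|z_{ij}|$. The Gram matrix of the vectors $z_{ij}=c_j\zeta_i/\kappa$ satisfies (10) with $\gamma=0.95\kappa>\pi/2$. By Lemma 6 and Theorem 8, no reparametrized extension represents this network.

We do not know whether continuity of $\mathcal E$ can be dropped from Theorems 8 and 9.

## References

A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization*, 12, 2002.

M. Braverman, K. Makarychev, Y. Makarychev and A. Naor. The Grothendieck constant is strictly smaller than Krivine's bound. *Forum of Mathematics, Pi*, 1, 2013.

M. C. de Oliveira, J. Bernussou and J. C. Geromel. A new discrete-time robust stability condition. *Systems & Control Letters*, 37, 1999.

R. Goebel, A. R. Teel, T. Hu and Z. Lin. Conjugate convex Lyapunov functions for dual linear differential inclusions. *IEEE Transactions on Automatic Control*, 51, 2006.

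A. Gokhale, A. V. Proskurnikov, Y. Kawano and F. Bullo. Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119, 2026.

A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Boletim da Sociedade de Matemática de São Paulo*, 8, 1953.

J. W. Helton, I. Klep, S. McCullough and M. Schweighofer. Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. *Memoirs of the American Mathematical Society*, 2019. arXiv:1412.1481.

W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34, 1998.

J. Miller and M. Hardt. Stable recurrent models. *International Conference on Learning Representations*, 2019.

Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

M. Revay and I. R. Manchester. Contracting implicit recurrent neural networks: Stable models with improved trainability. arXiv:1912.10402, 2019.

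M. Revay, R. Wang and I. R. Manchester. A convex parameterization of robust recurrent neural networks. arXiv:2004.05290, 2020.

M. Revay, R. Wang and I. R. Manchester. Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness. arXiv:2104.05942, 2021.

M. M. Tobenkin, I. R. Manchester and A. Megretski. Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling. arXiv:1701.06652, 2017.

Z. Wang, G. Prakriya and S. Jha. A quantitative geometric approach to neural-network smoothness. arXiv:2203.01212, 2022.
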